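\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,thm-restate,xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\FCC}{\textup{\textsc{FCC}}\xspace}
\newcommand{\FPT}{\textup{\textsf{FPT}}\xspace}
\newcommand{\XP}{\textup{\textsf{XP}}\xspace}
\newcommand{\Wone}{\textup{\textsf{W}[1]}}
\newcommand{\tc}{\tilde{c}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\vcn}{vcn}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\pairs}{pairs}
\DeclareMathOperator{\pack}{pack}
\DeclareMathOperator{\type}{type}

\begin{document}

\title{Fair Correlation Clustering via Splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
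Blaha, Ganian, Gillig, H{\o}jlev and Wietheger recently obtained four tractability results for \textsc{Fair Correlation Clustering}, based on the vertex cover number, treewidth and treedepth. We give short proofs of all four. The main simplification is to work with spanning subgraphs that have small components in place of partial clusterings, so that the arguments on graph decompositions involve neither fairness nor costs. Separately, we answer the main open question of their paper by showing \Wone-hardness w.r.t.\ treewidth plus the fairlet size.
\end{abstract}

\section{Introduction}

In \textsc{Correlation Clustering}~\cite{BBC}, the edges of a graph record which objects are similar, and one seeks a partition of the vertices into clusters that agrees with this information as far as possible. The \emph{cost} of a partition is the number of edges between clusters plus the number of non-edges within them. When the vertices carry colors, the fairlet model of Chierichetti, Kumar, Lattanzi and Vassilvitskii~\cite{CKLV} calls a clustering \emph{fair} if every cluster has the same color proportions as the whole graph. A smallest nonempty set with these proportions is a \emph{fairlet}.

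\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
\textsc{Fair Correlation Clustering} (\FCC)\\
\textbf{Input:} A graph $G=(V,E)$ on $n$ vertices, a coloring $\chi\colon V\to\{1,\dots,\kappa\}$ and a budget $B\in\N$.\\
\textbf{Question:} Does some fair clustering of $G$ cost at most $B$?}}
\medskip

The problem was first studied from the viewpoint of approximation~\cite{AGSS,AEKM}. Casel, Friedrich, Schirneck and Wietheger~\cite{CFSW} showed that it is \textsf{NP}-hard on trees of diameter~$4$, but solvable in polynomial time on forests for every fixed fairlet size. Blaha, Ganian, Gillig, H{\o}jlev and Wietheger~\cite{BGGHW} then established its tractability under four structural parameterizations. We are not aware of other proofs of their results.

\smallskip\noindent\textbf{Contributions.}
We reprove all four theorems of~\cite{BGGHW}, keeping their numbering. The running times below match or improve those given there. We write $\tc$ for the fairlet size.

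\begin{restatable}{theorem}{thmvcn}\label{thm:vcn}
\FCC can be solved in time $\vcn^{\bigoh(\vcn)}\cdot n^{2.5}\log n$. In particular, it is in \FPT w.r.t.\ the vertex cover number.
\end{restatable}

Here we keep the branching and matching approach of~\cite{BGGHW}. The saving is in the underlying bound on cluster sizes, which now takes three sentences and no case distinction. The larger simplifications concern the other three theorems.

\begin{restatable}{theorem}{thmxp}\label{thm:xp}
\FCC can be solved in time $n^{\bigoh(\max(\tc,24\tw)^\kappa)}$. In particular, it is in \XP w.r.t.\ treewidth plus the fairlet size.
\end{restatable}

\begin{restatable}{theorem}{thmtwo}\label{thm:two}
If $\tc\le2$, then \FCC can be solved in time $\tw^{\bigoh(\tw)}\cdot n$. In particular, this case is in \FPT w.r.t.\ treewidth.
\end{restatable}

The difficulty is that a fair cluster may be scattered over the graph. The dynamic program of~\cite{BGGHW} therefore predicts final cluster sizes and pays in advance for non-edges to future vertices. It also stores a multiset of unfinished clusters, which are paired up at join nodes with a correction for double counting.

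We avoid all of this by never forming a cluster on the decomposition. We consider only \emph{splittings}, that is, spanning subgraphs with small components, and group their components into clusters afterwards. This two-phase plan is the one used for forests by Casel et al.~\cite{CFSW}, from whom we also take the name. A single recurrence computes a generating polynomial of the splittings. Expanding the polynomial gives Theorem~\ref{thm:xp}. Evaluating it in the $(\min,+)$ semiring gives Theorem~\ref{thm:two}, with $n$ in place of the earlier $n^4$.

\begin{restatable}{theorem}{thmtd}\label{thm:td}
\FCC can be solved in time $g(\td+\tc)\cdot n^{\bigoh(1)}$ for a computable function~$g$. That is, it is in \FPT w.r.t.\ treedepth plus the fairlet size.
\end{restatable}

As in~\cite{BGGHW}, we delete edges until all components are small and then solve an integer linear program. There, the first step uses recursively defined vertex types, budget updates and a procedure that repairs a clustering edge by edge. We replace these by one induction which does not mention clusterings: a graph of bounded treedepth has a spanning subgraph with bounded components that contains a copy of \emph{every} splitting.

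One might hope to merge Theorems~\ref{thm:xp}--\ref{thm:td} into a single fixed-parameter algorithm for treewidth plus the fairlet size; this is the main open question of~\cite{BGGHW}. A short reduction, which the four proofs do not use, rules this out unless $\textsf{FPT}=\Wone$.

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
\FCC is \Wone-hard w.r.t.\ the fairlet size, even on disjoint unions of stars and cycles, and hence on graphs of treewidth at most~$2$.
\end{restatable}

\section{Preliminaries}

We refer to~\cite{Cygan} for parameterized complexity and tree decompositions. We let $0\in\N$, and all isomorphisms preserve colors. We assume that every color is used, and that $E\neq\emptyset$, since otherwise any partition into fairlets is optimal.

The \emph{type} of a vertex set $X$ is the vector $\type(X)\in\N^\kappa$ counting its vertices of each color. We write $|a|$ for the sum of the entries of a vector $a$. Dividing $\type(V)$ by the greatest common divisor of its entries gives the \emph{fairlet vector}, whose entries sum to $\tc\ge\kappa$. Sets of this type are \emph{fairlets}. Its positive integer multiples, and sets of these types, are \emph{fair}. A \emph{solution} is a fair clustering of minimum cost, and $\OPT$ is its cost.

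For a clustering $\cP$, let $\pairs(\cP)=\sum_{Z\in\cP}\binom{|Z|}{2}$ and let $e(\cP)$ be the number of edges inside clusters. There are $|E|-e(\cP)$ edges between clusters and $\pairs(\cP)-e(\cP)$ non-edges inside them. Hence, as observed in~\cite{BGGHW,CFSW},
\begin{equation}\label{eq:cost}
\cost(\cP)=|E|+\pairs(\cP)-2e(\cP).
\end{equation}
Our algorithms compute $\OPT$, and a solution can be recovered by backtracking.

\smallskip\noindent\textbf{Graph Parameters.}
We write $\vcn$, $\tw$ and $\td$ for the vertex cover number, treewidth and treedepth of $G$. A \emph{treedepth decomposition} is a rooted forest on $V$ such that every edge of $G$ joins a vertex to one of its ancestors. The least height of such a forest, counted in vertices, is $\td$. We use the standard facts that $\tw\le\min(\vcn,\td)$ and that every $Z\subseteq V$ spans at most $\tw\cdot|Z|$ edges. One can compute a minimum vertex cover in time $2^{\bigoh(\vcn)}n$~\cite{Cygan}, a tree decomposition of width at most $2\tw+1$ in time $2^{\bigoh(\tw)}n$~\cite{Korhonen}, and an optimal treedepth decomposition in time $2^{\bigoh(\td^2)}n$~\cite{RRSS}.

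\section{A Note on Cluster Sizes and Splittings}

We begin with a sharper form of~\cite[Lemma~1]{BGGHW}.

\begin{lemma}\label{lem:size}
If a cluster $Z$ of a solution spans at most $k|Z|$ edges, then $Z$ is a fairlet or $|Z|\le8k$.
\end{lemma}

\begin{proof}
If $Z$ is not a fairlet, break it into fairlets. This separates each vertex of $Z$ from at least half of $Z$, so it separates at least $|Z|^2/4$ pairs. Since the cost cannot drop, at least half of the separated pairs are edges, and so $|Z|^2/8\le k|Z|$. \qed
\end{proof}

Fix an integer $k\ge\tw$ and let $\gamma=\max(\tc,8k)$, so that all clusters of a solution have at most $\gamma$ vertices. Let $\cT=\{a\in\N^\kappa: 1\le|a|\le\gamma\}$. A \emph{splitting} of a graph is a spanning subgraph $H$ whose components have at most $\gamma$ vertices. Its \emph{profile} $p(H)\in\N^\cT$ counts its components of each type.

A \emph{recipe} is a vector $q\in\N^\cT$ such that $\sum_a q_a\,a$ is a fair type of size $\|q\|:=\sum_a q_a|a|\le\gamma$. It tells us how many components of each type go into one cluster. Define
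\[
\pack(p)=\min\Big\{\sum_{q}y_q\tbinom{\|q\|}{2}\ :\ y_q\in\N \text{ for each recipe } q,\ \ \sum_q y_q\,q=p\Big\},
\]
where $\min\emptyset=\infty$.

\begin{lemma}\label{lem:split}
$\OPT=|E|+\min_H\big(\pack(p(H))-2|E(H)|\big)$, where $H$ ranges over the splittings of $G$.
\end{lemma}

\begin{proof}
Given $H$ and a vector $y$ attaining $\pack(p(H))$, group the components of $H$ into clusters, using each recipe $q$ exactly $y_q$ times. The resulting fair clustering $\cP$ has $\pairs(\cP)=\pack(p(H))$ and $e(\cP)\ge|E(H)|$, so \eqref{eq:cost} gives ``$\le$''.

Conversely, the edges inside the clusters of a solution $\cP$ define a splitting $H$, and the components within each cluster follow a recipe. Thus $\pairs(\cP)\ge\pack(p(H))$ and $e(\cP)=|E(H)|$, which gives ``$\ge$''. \qed
\end{proof}

\section{Tractability via a Vertex Cover}

This case needs only the size bound.

\thmvcn*

\begin{proof}
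Let $M$ be a minimum vertex cover and $k=|M|$. By Lemma~\ref{lem:size}, each cluster of a solution $\cP$ has one of at most $8k$ sizes. A cluster that avoids $M$ spans no edge, so the same lemma shows that it is a fairlet. Branch on the partition that $\cP$ induces on $M$ and on the sizes of the corresponding clusters. There are at most $k^k(8k)^k$ branches. Each fixes the number and types of all clusters, and hence $\pairs(\cP)$. Discard a branch if the sizes sum to more than $n$, or if a part of $M$ does not fit the type of its cluster.

By \eqref{eq:cost}, it remains to assign each vertex of $V\setminus M$ to a free place of its color so as to maximize $e(\cP)$. As $V\setminus M$ is independent, placing $v$ in $Z$ contributes $|N(v)\cap Z\cap M|$ regardless of the other choices. This is a maximum-weight perfect matching problem in a bipartite graph with at most $2n$ vertices and integer weights at most $k$. It can be solved in time $\bigoh(n^{2.5}\log n)$~\cite{GT}. \qed
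\end{proof}

\section{XP Tractability via a Generating Polynomial}

By Lemma~\ref{lem:split}, only the profile and the number of edges of a splitting matter. Both are recorded by the polynomial
\[
\Phi=\sum_{H\text{ splitting of }G}x^{|E(H)|}\prod_{A\text{ component of }H}z_{\type(A)} .
\]
This is a colored and truncated variant of the $U$-polynomial of Noble and Welsh~\cite{NW}, which Noble~\cite{Noble} showed how to evaluate on graphs of bounded treewidth. We compute it by the usual dynamic program over partitions of a bag. In this section and the next, $k\le2\tw+1\le3\tw$ is the width of a computed tree decomposition.

\begin{lemma}\label{lem:dp}
The polynomial $\Phi$ can be evaluated in any commutative semiring in $\gamma^{\bigoh(\kappa k)}\cdot n$ steps, where a semiring operation counts as one step.
\end{lemma}

\begin{proof}
By the standard normalization~\cite[Chapter~7]{Cygan}, the decomposition is rooted, has $\bigoh(kn)$ nodes with at most two children each, and has an empty root bag. Moreover, each edge is assigned to a node of its own whose bag contains both endpoints. Let $X_t$ be the bag of a node $t$, and let $G_t$ consist of the vertices and assigned edges in the subtree rooted at $t$.

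The \emph{trace} of a splitting $H$ of $G_t$ is the set of pairs $(A\cap X_t,\type(A))$ over the components $A$ that meet $X_t$. The other components are \emph{closed}. There are at most $((k+1)|\cT|)^{k+1}=\gamma^{\bigoh(\kappa k)}$ traces. Let $\Phi_t(\sigma)$ be the sum of $x^{|E(H)|}\prod_{A\text{ closed}}z_{\type(A)}$ over the splittings $H$ of $G_t$ with trace $\sigma$. At the root, $\Phi_t(\emptyset)=\Phi$.

Every splitting of $G_t$ is, in a unique way, the edge-disjoint union of a splitting $H_i$ of $G_{t_i}$ for each child $t_i$ and a graph $(X_t,F)$, where $F$ is empty or consists of the edge assigned to $t$. In any such union, $H_i$ meets the other graphs only in $X_{t_i}$. Hence its closed components remain closed components. All other components of the union arise by merging overlapping components that belong to $(X_t,F)$ or are listed in the traces $\sigma_i$ of the $H_i$.

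The traces name all shared vertices, so $F$ and the $\sigma_i$ determine the types of the merged components and their intersections with $X_t$. They therefore determine whether the union is a splitting, its trace, and the product $\mu$ of $z_{\type(A)}$ over the merged components $A$ that miss $X_t$. Thus
\[
\Phi_t(\sigma)=\sum x^{|F|}\,\mu\,\prod_i\Phi_{t_i}(\sigma_i),
\]
summed over the choices of $F$ and the $\sigma_i$ that yield a splitting with trace $\sigma$. Each node has $\gamma^{\bigoh(\kappa k)}$ choices in total. \qed
\end{proof}

\thmxp*

\begin{proof}
Apply Lemma~\ref{lem:dp} in the semiring of polynomials over $\N$. Every polynomial that occurs has $n^{\bigoh(|\cT|)}$ monomials and coefficients at most $2^{|E|}$. The monomials of $\Phi$ list all pairs $(|E(H)|,p(H))$. Next, tabulate $\pack$ on $\{0,\dots,n\}^\cT$ using $\pack(0)=0$ and, for $p\neq0$,
\[
\pack(p)=\min_{\text{recipes }q\le p}\Big(\tbinom{\|q\|}{2}+\pack(p-q)\Big).
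\]
Lemma~\ref{lem:split} now gives $\OPT$. Since $\gamma=\bigoh(n)$ and $\kappa k\le|\cT|$, the total time is $n^{\bigoh(|\cT|)}$. Finally, $|\cT|\le(\gamma+1)^\kappa\le3\gamma^\kappa$ because $\kappa\le\gamma$, and $\gamma\le\max(\tc,24\tw)$. \qed
\end{proof}

\section{Linear Time for Fairlets of Size at Most 2}

For $\tc\le2$ we can price each component on its own, so $\Phi$ need not be expanded. The first paragraph of the following proof is a shorter argument for~\cite[Lemma~2]{BGGHW}.

\thmtwo*

\begin{proof}
Let $\cP^*$ be a solution with as many clusters as possible, and suppose that a cluster $Z$ induces a disconnected graph. Then $\tc=2$, as for $\tc=1$ we could split off a component. So the fairlet vector is $(1,1)$, and we call the colors red and blue. Some red $u$ and blue $v$ lie in different components of $G[Z]$, since otherwise $G[Z]$ would be connected. No vertex of $Z$ is adjacent to both, so splitting off $\{u,v\}$ does not increase the cost. Hence $Z=\{u,v\}$. Thus every cluster of $\cP^*$ is connected or is a non-adjacent red--blue pair.

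Let $w(a)=\binom{|a|}{2}$ if $a$ is fair, $w(a)=\frac12$ if $a$ is unfair and $|a|=1$, and $w(a)=\infty$ otherwise. We claim that
\[
\OPT=|E|+\min_{H\text{ splitting of }G}\Big(\sum_{A\text{ component of }H}w(\type(A))-2|E(H)|\Big).
\]
By \eqref{eq:cost}, the splitting formed by the edges inside the clusters of $\cP^*$ gives ``$\ge$''. Conversely, a splitting $H$ of finite value consists of fair components and, if $\tc=2$, equally many isolated red and blue vertices. Pairing up the latter arbitrarily gives a fair clustering $\cP$ with $\pairs(\cP)=\sum_Aw(\type(A))$ and $e(\cP)\ge|E(H)|$, which proves ``$\le$''.

The minimum is the value of $\Phi$ in the $(\min,+)$ semiring at $x=-2$ and $z_a=w(a)$. As $\kappa\le2$ and $\gamma=8k$, Lemma~\ref{lem:dp} computes it in time $k^{\bigoh(k)}n$. \qed
\end{proof}

\section{Tractability via Treedepth and a Universal Subgraph}

The next lemma holds for every $\gamma\ge1$ and every coloring. Its proof combines two familiar devices for treedepth: recording adjacency to the root in the colors, and keeping boundedly many isomorphic branches (see, e.g.,~\cite{GH,NO}).

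\begin{lemma}\label{lem:universal}
There is a computable function $f$ with the following property. Given $\gamma$, a $\kappa$-colored graph $G$ and a treedepth decomposition of height at most $d$, one can compute in \FPT time w.r.t.\ $d+\kappa+\gamma$ a spanning subgraph $G^*$ of $G$ such that
\begin{enumerate}
\item[(i)] every component of $G^*$ has at most $f(d,\kappa,\gamma)$ vertices, and
\item[(ii)] every splitting of $G$ is isomorphic to a splitting of $G^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$, for all $\kappa$ at once. For $d=1$ there are no edges, and we take $G^*=G$. For $d>1$, the trees of the decomposition can be treated separately, so assume that there is just one, with root $r$.

Refine the color of each vertex of $G-r$ by recording whether it is adjacent to $r$. Applying induction to this $2\kappa$-colored graph yields a spanning subgraph $G'$ of $G-r$ whose components have at most $s=f(d-1,2\kappa,\gamma)$ vertices. Under the refined colors, these components fall into at most $m$ isomorphism classes, where $m$ is computable from $s$ and $\kappa$. Mark $\gamma$ components in each class, or all of them if there are fewer. Let $G^*$ consist of $G'$, the vertex $r$, and the edges of $G$ from $r$ to marked components. Then (i) holds with $f(d,\kappa,\gamma)=1+\gamma ms$. The construction handles each vertex once as a root and only compares graphs of bounded size, so it takes \FPT time.

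For (ii), let $H$ be a splitting of $G$. By induction, some permutation $\pi$ of $V(G-r)$ preserves the refined colors and maps $H-r$ into $G'$. The images of the neighbors of $r$ in $H$ lie in fewer than $\gamma$ components of $G'$. After composing $\pi$ with an automorphism of $G'$ that permutes the components within each class, we may assume that all these components are marked. Set $\pi(r)=r$. For each edge $rv$ of $H$, the vertex $\pi(v)$ has the same refined color as $v$ and so is adjacent to $r$ in $G$. It also lies in a marked component. Hence $\pi$ maps $H$ into $G^*$. \qed
\end{proof}

\thmtd*

\begin{proof}
Let $k=d=\td$ and compute $G^*$ by Lemma~\ref{lem:universal}. Up to isomorphism, $G$ and $G^*$ have the same splittings, so the minimum in Lemma~\ref{lem:split} may be taken over the splittings of $G^*$. Such a splitting is a choice of one splitting for each component.

Let $A$ range over representatives of the isomorphism classes of components of $G^*$, let $n_A$ be the number of copies of $A$, and let $S$ range over the splittings of~$A$. Let $u_{A,S}$ count the copies of $A$ that are split like $S$. By Lemma~\ref{lem:split} and the definition of $\pack$, the value $\OPT-|E|$ is the optimum of
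\begin{align*}
\text{minimize}\quad&\sum_q y_q\tbinom{\|q\|}{2}-2\sum_{A,S}u_{A,S}\,|E(S)|\\
\text{subject to}\quad&\sum_q y_q\,q=\sum_{A,S}u_{A,S}\,p(S),\qquad \sum_S u_{A,S}=n_A\ \text{ for all }A,
\end{align*}
over nonnegative integers. As $\kappa\le\tc$, the number $N$ of variables is bounded by a computable function of $\td+\tc$. By Lenstra's theorem~\cite{Lenstra}, an integer linear program with $N$ variables and encoding length $L$ can be solved in time $h(N)\cdot L^{\bigoh(1)}$ for a computable function $h$. \qed
\end{proof}

\begin{remark}
Even Lenstra's theorem can be avoided, by the digit-by-digit method for linear equations~\cite{BC}. Write the program as $\min\{w\cdot u: Du=b,\ u\in\N^N\}$. The dimensions of $D$ and its largest absolute entry $\Delta$ are bounded in terms of the parameters, and feasible vectors have entries at most $n$. Let $\rho_\ell(b)$ be the optimum over vectors with entries below $2^\ell$, so that $\rho_0(b)$ is $0$ for $b=0$ and $\infty$ otherwise. Splitting off the last binary digits gives
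\[
\rho_\ell(b)=\min_{\varepsilon}\big(w\cdot\varepsilon+2\rho_{\ell-1}((b-D\varepsilon)/2)\big),
\]
over those $\varepsilon\in\{0,1\}^N$ for which the argument is integral. Start at $\ell=\lceil\log_2(n+1)\rceil$. After $i$ steps, every argument is within $N\Delta$ of $b/2^i$ in each coordinate, so each level has boundedly many subproblems.
\end{remark}

\section{Intractability for Treewidth Plus the Fairlet Size}

The proofs of Theorems~\ref{thm:vcn}--\ref{thm:td} are now complete. For the lower bound we reduce from \textsc{Multidimensional Subset Sum}, which asks whether some subfamily of given vectors $v_1,\dots,v_m\in\N^d$ sums to a target $t\in\N^d$. This problem is \Wone-hard w.r.t.\ $d$ even if all numbers are written in unary~\cite{GKO}.

\thmhard*

\begin{proof}
Let $s=\sum_jv_j$. We may assume that $t\le s$, that no $v_j$ is zero and, after doubling, that all entries are even. We use $\kappa=3d+2$ colors, namely $*$, $o$, and $a_i,b_i,c_i$ for $1\le i\le d$.

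For each $j$, create a cycle by concatenating, for each $i$, exactly $v_{j,i}$ paths colored $o,a_i,b_i,c_i$. An \emph{$\alpha\beta$-star} has a center of color $*$ and one leaf of each color other than $*,\alpha,\beta$. For each $i$, add $t_i$ stars for each of the pairs $oa_i$ and $b_ic_i$, and $s_i-t_i$ stars for each of the pairs $a_ib_i$ and $c_io$. There are $N=2|s|$ stars and $2N$ cycle vertices, and every color occurs exactly $N$ times. Hence $\tc=\kappa\ge5$.

Every set $Z$ spans at most $|Z|$ edges, so by Lemma~\ref{lem:size} a solution consists of $N$ fairlets. Set $B=|E|+N\binom{\kappa}{2}-2N(\kappa-2)$. By \eqref{eq:cost}, we have $\OPT\le B$ if and only if some partition $\cP$ into fairlets has $e(\cP)\ge N(\kappa-2)$.

Every cycle repeats the color $o$, so a fairlet induces a forest. It contains exactly one center, whose component has at most $\kappa-2$ vertices. Thus a fairlet spans at most $\kappa-2$ edges, with equality exactly if it has two components. The second component then has at least two vertices and no center, so it lies on a cycle. As there are only $2N$ cycle vertices, equality holds for all $N$ fairlets if and only if each is a whole $\alpha\beta$-star together with a cycle edge colored $\alpha\beta$.

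So $\OPT\le B$ if and only if the cycles have a perfect matching with as many $\alpha\beta$-edges as there are $\alpha\beta$-stars, for all $\alpha,\beta$. Cycle $j$ has two perfect matchings. For each $i$, the first has $v_{j,i}$ edges of each of the kinds $oa_i$ and $b_ic_i$, and the second has $v_{j,i}$ edges of each of the kinds $a_ib_i$ and $c_io$. The counts are therefore correct exactly if the vectors of the cycles using the first matching sum to $t$. \qed
\end{proof}

\section{Concluding Remarks}

Once cluster sizes are bounded, the optimum of \FCC depends only on $|E|$ and on the profiles and edge counts of the splittings. For bounded treewidth these can be listed by one recurrence, and for bounded treedepth they all occur in one subgraph with small components. Since the reduction behind Theorem~\ref{thm:hard} uses unboundedly many colors, it leaves a natural question open: is \FCC fixed-parameter tractable w.r.t.\ treewidth for every fixed fairlet size, or at least for $\tc=3$?

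\end{document}
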